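# Near-Optimal Pose Estimation in Compass-Free Planar Grid Swarms with One Fixed-Length Message per Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether localization error must accumulate when a leader's frame is passed through the layers of a swarm that has only ultra-wideband (UWB) ranging and inertial odometry (IO). The swarm is an unknown bi-Lipschitz deformation of a planar grid, with the leader at a corner. Robots know their grid labels, odometry is exact during a short maneuver, and messages are error-free. Ranging errors are independent, have mean zero and are bounded by $\sigma$. First, an exactly unbiased multiscale estimator with summaries of fixed dimension is constructed. Second, it is implemented in one pass, with a constant number of ranges per link and one message of $O(\log(1/\sigma))$ bits per robot. For any fixed $\eta\in(0,1)$, a robot at depth $D$ whose ancestors form a rectangle of width $W$ has mean-square heading error $O(\sigma^2(1+D/W^{3-\eta}))$. The same bound holds for its position error divided by $D$. Third, even unlimited messages cannot beat order $\min\{1,\sigma^2(1+D/W^3)\}$. Heading error therefore need not grow with depth, except in a boundary region whose width has exponent $1/3$.

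## I. Introduction

Two robots without compasses can recover their relative pose from ranges and odometry [1], [2]. Ze et al. [3] extend this to a swarm. Neighbors estimate their relative poses by linear regression. The leader's frame then travels through a directed acyclic graph (DAG), in which each robot averages the poses proposed by its parents. They prove convergence for exact measurements. For noisy measurements, they note that error may propagate as layers are added, and leave this to future work.

Related results fall into three groups.

- **A common orientation is given.** The problem is then linear, and the best variance on a planar grid grows logarithmically with distance [4].
- **Orientations are unknown, but data can be pooled.** Recovery guarantees exist for centralized pose synchronization, for example [5]. From noisy relative orientations alone, however, no estimator can correlate distant frames on the planar grid [6, Thm. 4].
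- **Information moves in one direction.** Pose errors accumulate along a chain [7]. Natural local rules on the directed planar grid also lose the root's value, both for bits [8] and for Gaussian averaging [9]. In these two models the messages themselves are noisy.

To my knowledge, no earlier result gives depth-independent heading accuracy on a planar DAG at fixed noise, even with long messages.

Relative positions carry the missing information, for the same reason that a planar crystal can have orientational order [10]. A wide body is hard to bend without stretching it. Using this in one pass raises two difficulties. Normalizations introduce biases, which averaging does not remove. Also, a robot can neither query its ancestors nor forward more than a fixed number of bits.

For the model of Section II, the contributions are as follows. First, independent unbiased estimates on a grid are converted into more accurate independent unbiased estimates on a coarser grid, without increasing their dimension. Second, this recursion is carried out in one pass, with a message length independent of the swarm size. Third, the resulting error is shown to be optimal up to a factor $W^\eta$, and the message length is shown to have optimal order.

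Unbiased products along paths appear in [6], as does a multiscale scheme for a finite group. Control variates and stochastic rounding [11] are standard. The new ingredients are the junction (3), the recursion built on it, and its one-pass implementation.

Section II states the problem, Section III gives the method, and Section IV gives the lower bounds. The proofs are in the appendices.

**Notations:** The plane is identified with $\mathbb C$. Grid points are ordered coordinatewise, and $\mathbf 1=(1,1)$. For a random quantity, $\|X\|=(\mathbb E|X|^2)^{1/2}$. The *error* of an estimate is this norm of its difference from the true value.

## II. Preliminaries and Problem Formulation

### A. Robot Models

Robots have labels $a\in\{0,\dots,N_1\}\times\{0,\dots,N_2\}$, and robot $0$ is the leader. In the leader's frame, the odometry frame of robot $a$ has origin $z_a\in\mathbb C$ and heading $r_a$, where $|r_a|=1$. Thus $z_0=0$ and $r_0=1$. The other headings are arbitrary.

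**Assumption 1.** For a known $K\ge2$ and an unknown map $f$ on $[0,N_1]\times[0,N_2]$, we have $z_a=f(a)$ and
$$K^{-1}|t-t'|\le |f(t)-f(t')|\le K|t-t'| .$$

Data are collected in nine steps, indexed by $(p,q)\in\{0,\rho,i\rho\}^2$, where $\rho=1/(4K)$. Robots with $a_1+a_2$ even drive to $z_a+r_ap$, and the others drive to $z_a+r_aq$. A unicycle can do this using odometry, which is taken to be exact during the maneuver.

### B. UWB Measurement and Communication Topology

The parents of $a$ are $a-(1,0)$ and $a-(0,1)$, when these exist. At each of the nine steps, a robot measures its distance to each parent $n_0$ times.

**Assumption 2.** The ranging errors are independent, have mean zero, and are bounded in absolute value by a known $\sigma\in(0,1/2]$. Their laws may differ and are unknown.

In a *one-pass protocol*, each robot receives one message from each parent, outputs $(\hat z_a,\hat r_a)$, and broadcasts one message to its children. It may use its own readings and private randomness. Its rule may depend on its label, the grid size, $K$ and $\sigma$. Messages arrive without error, and ranging signals are not counted as messages.

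### C. Localization Objective

Robot $a$ can be influenced only by readings in the rectangle $[0,a]$. Define its depth and width by
$$D_a=a_1+a_2,\qquad W_a=1+\min(a_1,a_2).$$
The objective is to estimate $(z_a,r_a)$ with short messages, nearly as well as if all readings in that rectangle were available. The following form of Korn's inequality is needed.

**Lemma 1** ([12], [13])**.** Let $\Omega\subset\mathbb R^2$ be a bounded John domain, and let $J$ be rotation by $\pi/2$. For every $u\in H^1(\Omega;\mathbb R^2)$ there is $\theta_*\in\mathbb R$ with
$$\int_\Omega|\nabla u-\theta_*J|^2\le C\int_\Omega|\nabla u+\nabla u^T|^2 .$$
Here $C$ depends only on the John constant. In particular, it is uniform over images of squares under maps with a fixed bi-Lipschitz constant.

## III. Methods

Fix $\eta\in(0,1)$ and put $\beta=1-\eta/2$ and $T=128$. Let $M\ge4T$ be a large power of two, and let $\varepsilon_0>0$ be small. Define
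$$\ell_k=M^k,\qquad s_k=\varepsilon_0\sigma\ell_k^{-\beta}.$$
The construction is described on the whole quadrant, up to a top level with $\ell_k>N_1+N_2$. Computations located outside the swarm are omitted.

### A. Problem Formulation of Relative Localization

A *record* of a list of complex numbers is a random Hermitian array $Y$ with $\mathbb EY(x,x')=\bar xx'$ for all items $x,x'$ of the list. These products do not depend on a common frame.

For neighbors $a,b$, put $\Delta=z_b-z_a$. At waypoints $p,q$, their squared distance is
$$|\Delta|^2+|p|^2+|q|^2+2\operatorname{Re}\big(\bar\Delta r_bq-\bar\Delta r_ap-\bar r_ar_b\bar pq\big).\tag{1}$$
As in the regression of [3], this is linear in the unknown products, and the nine steps determine all of them. The product of two independent averages of readings is unbiased for (1). Splitting the readings therefore gives 36 independent *raw records* of $(r_a,\Delta,r_b)$ per edge. Their entries are bounded and have error $O(\sigma/\sqrt{n_0})$.

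For $k\ge1$, the level-$k$ *hub* $v\in\mathbb Z_{\ge0}^2$ consists of the robots
$$a_v=\ell_kv+(\ell_k/2,0),\qquad b_v=\ell_kv+(0,\ell_k/2).$$
A robot belongs to at most one hub of positive level. The position, baseline and heading of the hub are
$$y_v=z_{a_v}/\ell_k,\qquad w_v=(z_{b_v}-z_{a_v})/\ell_k,\qquad r_v=r_{a_v}.$$
At level 0, set $a_v=v$, $y_v=z_v$ and $w_v=r_v$. At every level, $1/(2K)\le|w_v|\le K$.

Each level has two kinds of records:
$$\begin{aligned}
&\text{a link between adjacent hubs }v,v': && (r_v,\ w_v,\ \Delta=y_{v'}-y_v,\ w_{v'},\ r_{v'}),\\
&\text{a pendant from a robot }a\text{ to a hub }v: && (r_a,\ \delta_a=z_a/\ell_k-y_v,\ w_v,\ r_v).
\end{aligned}\tag{2}$$
The items $w,\Delta,\delta$ are called *fine*, as are entries involving only these items. Fine entries will become accurate as $k$ grows. The other entries serve to keep the estimates exactly unbiased.

### B. Relative Localization to Neighboring Hubs

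**1) Allocation of data.** Every pair of adjacent hubs has seven link records. Pendants are created only when requested by the next level.

Each record has a *corner*. This is the smaller hub for a link, and $a/\ell_k$ for a pendant. Records of positive level also have a *color*. Links use colors $1,\dots,56$, according to their corner modulo 2, direction and copy number. The pendants from one robot at one level use distinct colors in $57,\dots,85$.

Consider a level-$(k+1)$ record with corner $U$ and color $c$. Its *terminals* are the robots of its hubs, together with the robot $a$ if it is a pendant. Put $j=2$ for a link and $j=T+1$ for a pendant. The record receives the following level-$k$ data.

- All seven records of every edge of its *mesh*. The mesh is the square grid with crossings $MU+c\mathbf 1+Tt$, where $t\in\{0,\dots,jM/T-1\}^2$. Consecutive crossings are joined by $T$ level-$k$ edges.
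- For each terminal $a$, a private pendant from $a$ to the crossing $h(a)=a/\ell_k+c\mathbf 1$.

Level-0 links are seven of the raw records. A level-0 pendant is obtained by multiplying raw entries along a monotone path, using $r\bar r=1$ at each intermediate robot. Each pendant from a robot uses a different one of the remaining 29 raw copies.

**2) Chains.** On each mesh edge, copies 1 and 2 are the working records, and copy 3 is a *pilot*. Copies 4 and 5 are assigned to one endpoint, and copies 6 and 7 to the other. These supply each mesh hub with two unbiased estimates $N_v^1,N_v^2$ of $|w_v|^2$, all from distinct records.

Clip a pilot estimate of $|w_v|^2$ to $[1/(4K^2),K^2]$, and let $p_v$ be its reciprocal, computed to accuracy $s_k$. A *junction* at $v$ uses one $N\in\{N_v^1,N_v^2\}$ and has the weights
$$\pi(w_v)=p_v,\qquad \pi(r_v)=1-p_vN.\tag{3}$$
Given the pilot, $\pi(w_v)|w_v|^2+\pi(r_v)|r_v|^2$ has mean exactly one. The inaccurate heading $r_v$ has a weight of order $s_k$ only.

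A *chain* is a sequence of distinct working records or pendants $Y_0,\dots,Y_n$, joined by distinct junctions at shared hubs $v_1,\dots,v_n$. For items $x$ of $Y_0$ and $x'$ of $Y_n$, its estimate is
$$\sum_{x_t\in\{w_{v_t},r_{v_t}\}}Y_0(x,x_1)\pi_1(x_1)Y_1(x_1,x_2)\cdots\pi_n(x_n)Y_n(x_n,x').\tag{4}$$
Given the pilot, (4) has mean $\bar xx'$. Single entries and the numbers $N_v^1,N_v^2$ also count as chain estimates. The *rational form* of (4) is
$$\frac{Y_0(x,w_{v_1})Y_1(w_{v_1},w_{v_2})\cdots Y_n(w_{v_n},x')}{N_{v_1}\cdots N_{v_n}}.\tag{5}$$

Fix a spanning tree of the mesh in copy 1, and attach the pendants. Each item of the new record is either the heading of a terminal or has the form
$$X=(\delta_a+y_{h(a)}-y_{h(b)}-\delta_b)/M.\tag{6}$$
Expand the difference of hub positions along the tree, and estimate each resulting product by its chain in the tree. This gives an unbiased *tree estimate* of every new entry.

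**3) Correction.** Let $Z$ list the real and imaginary parts of the following quantities, which use only the mesh:

- all differences of two chain estimates with the same fine end items;
- for each simple cycle, the signed sum over its edges $e$ of chain estimates of $\bar w_o\Delta_e$, where $o$ is a fixed mesh hub.

Given the pilot and the pendants, $Z$ has mean zero. Each real component $F$ of a fine tree estimate is replaced by
$$F-\hat\gamma^TZ.\tag{7}$$
The vector $\hat\gamma$ is read from a finite table indexed by coarsely quantized pilot and pendant entries. The table is defined in Appendix A-A. The other entries keep their tree estimates. All polynomials are evaluated with the unbiased finite-precision arithmetic of Appendix B-A.

**Theorem 1.** Under Assumptions 1 and 2, one can choose $M,\varepsilon_0,n_0$, depending only on $K$ and $\eta$, so that the following holds. At every level $k$, the arrays constructed from the swarm's readings are mutually independent records of the lists (2), and their fine entries have error at most $s_k$.

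*Proof.* See Appendix A-A.

### C. Relative Localization to Leader Robot

The pose of hub $v$ is $(z_{a_v},\arg w_v)$. At level 0 this is the pose of a robot. Put $L=T+2$. Every level-$k$ hub $v$ other than the leader has one *source*:

- **(A)** If $\min(v_1,v_2)\ge(L+2)M$, it is the level-$(k+1)$ hub $\lfloor v/M\rfloor-(L+2)\mathbf 1$.
- **(B)** Otherwise, if $v\ne0$, it is the level-$k$ neighbor obtained by decreasing a largest coordinate.
- **(C)** If $v=0$ and $k\ge1$, it is the level-$(k-1)$ hub $0$.

If $u$ is the source of $v$, define
$$\varphi=\arg(\bar w_uw_v),\qquad \zeta=e^{-i\arg w_v}(z_{a_v}-z_{a_u}).$$
Starting from the leader's known pose, compute
$$\hat\theta_v=\hat\theta_u+\hat\varphi,\qquad \hat z_v=\hat z_u+e^{i\hat\theta_v}\hat\zeta.\tag{8}$$

In case (B), $\hat\varphi$ and $\hat\zeta$ come from one link record. In cases (A) and (C), they come from records of the lower of the two levels. Take one pendant from each robot of the upper hub. Join their hubs to the lower hub by a tree of links inside the smallest rectangle containing the three. Then use (5), with link entries as denominators.

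Robot $a$ outputs $\hat r_a=e^{i\hat\theta_a}$ and the projection of $\hat z_a$ onto the disc of radius $KD_a$.

**Theorem 2.** For $K\ge2$ and $\eta\in(0,1)$, there are $n_0$ and $C$, depending only on $K$ and $\eta$, with the following property. For every grid size and every $\sigma\in(0,1/2]$, there is a one-pass protocol with messages of at most $C\log_2(1/\sigma)$ bits such that, under Assumptions 1 and 2, every follower satisfies
$$\mathbb E|\hat r_a-r_a|^2+\frac{\mathbb E|\hat z_a-z_a|^2}{D_a^2}\le C\sigma^2\Big(1+\frac{D_a}{W_a^{3-\eta}}\Big).\tag{9}$$

*Proof.* See Appendix A-B.

**Remark 1.** In a growing square swarm, all but a vanishing fraction of the robots have $W_a^{3-\eta}\ge D_a$. They obtain heading error $O(\sigma)$, the same order as a neighbor of the leader.

## IV. Performance Limits

**Theorem 3.** Fix $n_0$, and let the ranging errors have density $\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. There is $\kappa>0$, depending only on $n_0$, for which the following bounds hold in the worst case over Assumption 1.

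1. For any follower $a$ and any estimator using the readings in $[0,a]$, each of the two terms on the left of (9) is at least
$$\kappa\min\{1,\ \sigma^2(1+D_a/W_a^3)\}.$$
2. For any one-pass protocol with $b$-bit messages and any robot with $D_a\ge2$, the mean-square heading error is at least $\kappa2^{-4b}$.

*Proof.* See Appendix A-C.

Heading error $O(\sigma)$ thus requires a width of order at least $D_a^{1/3}$. It also requires $b\ge\frac12\log_2(1/\sigma)-O(1)$.

**Remark 2.** Consider the linearization of parent averaging, with independent angle errors $\xi_e$ of variance $\sigma^2$. Its heading error is $\sum_eP_e\xi_e$, where $P_e$ is the probability that a backward random walk from $a$ uses edge $e$. For $1\le t<W_a$, step $t$ contributes order $t^{-1/2}$ to $\sum_e P_e^2$. On the diagonal, its variance is therefore at least of order $\sigma^2\sqrt{D_a}$, whereas (9) stays bounded.

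## V. Conclusion

On a deformed planar grid, one fixed-length message per robot nearly attains the accuracy allowed by all upstream data. Growth of heading error with depth is unavoidable only near the two sides that meet at the leader, in a region whose width has exponent $1/3$.

The constants are large, and the factor $W^\eta$ between the bounds remains. Anonymous robots, general DAGs, odometry noise and closed-loop formation control are not covered.

## Appendix A: Theoretical Analysis

### A. Proof of Theorem 1

Here $C$ depends only on $K$, and $C_M$ may also depend on $M$.

**Step 1: independence.** We claim that, at each level, a hub receives at most one pendant and a robot has at most 29. Argue downward from the top level, which has none.

A robot in a level-$(k+1)$ hub is a terminal of at most 28 links and one pendant at that level. A robot in a higher hub is a terminal only of its own pendants. In both cases there are at most 29 records, with distinct colors. Since $a/\ell_k\in(M/2)\mathbb Z^2$ and $c<M/2$, the hub $a/\ell_k+c\mathbf 1$ determines $a$ and $c$. This proves the claim.

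Meshes of different colors use different rows and columns modulo $T$, so they share no edge. Links of equal color have corners at least 2 apart in some coordinate. Pendants of equal color have corners at least $M/2\ge T+1$ apart in some coordinate. Their meshes are therefore disjoint too. The paths of level-0 pendants from different robots are also disjoint.

Distinct records thus use disjoint inputs, and independence follows by induction. Unbiasedness follows from (4), (7) and Lemma 2 below.

**Step 2: linearization.** Assume that fine entries at level $k$ have error at most $s=s_k$. Assume also that all entries have error at most $g_k$, where $s\le g_k\le1$, and that every pendant satisfies
$$\|Y(r_a,w_v)/(\bar r_aw_v)-1\|\le\alpha_k\le1 .$$
For large $n_0$, this holds at level 0 with $g_0=\alpha_0=s_0$.

Expand (4) in the centered errors of its records and junction estimates, keeping the $p_v$ fixed. The constant term is $\bar xx'$. In each monomial, the error factors are independent of each other and of the pilot. The coefficients are bounded polynomials in the $p_v$, and $\|p_v-|w_v|^{-2}\|\le Cs$.

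Suppose that $x$ and $x'$ are fine. There are three kinds of nonconstant monomials.

- One containing the error of an entry with a heading also contains a factor $1-p_v|w_v|^2$ or an error of $N_v$. Its norm is at most $C_Mg_ks$.
- One containing two fine errors has norm at most $C_Ms^2$. Errors of the $N_v$ count as fine.
- In one containing just a single fine error, replacing all $p_v$ by $|w_v|^{-2}$ costs at most $C_Ms^2$.

After this replacement, the linear terms are the differential of (5). Hence the error of (4) equals that differential applied to the fine errors, up to a remainder of norm $C_Mg_ks$.

**Step 3: the corrections span the normal space.** Let $\mathcal Y$ be the real vector of all fine working entries of the mesh and all $N_v^1,N_v^2$. Its mean is a function of the hub variables $(y,w)$. Let $\mathcal T$ be the image of the differential of this function.

The mesh is connected and no $w_v$ vanishes. Thus the kernel of the differential consists exactly of the infinitesimal rigid motions, and $\mathcal T$ has constant dimension.

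Let $A$ be the differential of the rational form of $Z$. We show that
$$\ker A=\mathcal T.\tag{10}$$
The rational form vanishes on exact data, so $\mathcal T\subset\ker A$.

Conversely, let $\dot{\mathcal Y}\in\ker A$. All chains with fine ends $x,x'$ then have the same derivative $H(x,x')$, and $H$ is Hermitian. Join $x$ to $w_o$ by a shortest chain in copy 1, using the $N_v^1$. Join $w_o$ to $x'$ in the same way in copy 2, using the $N_v^2$. Connecting these chains by a junction at $o$ gives
$$|w_o|^2H(x,x')=H(x,w_o)\bar w_ox'+\bar xw_oH(w_o,x')-\bar xx'H(w_o,w_o).$$
Define
$$\dot x=\frac{H(w_o,x)}{\bar w_o}-\frac{xH(w_o,w_o)}{2|w_o|^2}.$$
Then $H(x,x')=\overline{\dot x}\,x'+\bar x\,\dot x'$. The cycle components of $Z$ show that the $\dot\Delta_e$ sum to zero around each cycle. They are therefore differences of hub velocities $\dot y_v$, which proves (10).

**Step 4: rigidity.** Let $(\dot y,\dot w)$ induce $\dot{\mathcal Y}\in\mathcal T$. We claim that, after subtracting an infinitesimal rotation, all crossings $h,h'$ satisfy
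$$|\dot w_h|\le C|\dot{\mathcal Y}|,\qquad |\dot y_h-\dot y_{h'}|\le C\sqrt{\log M}\,|\dot{\mathcal Y}|.\tag{11}$$

Write $\dot w_v=(\mu_v+i\theta_v)w_v$. Differentiating $|w_v|^2$, $\bar w_vw_{v'}$ and $\bar w_v\Delta$ gives $\sum_v\mu_v^2\le C|\dot{\mathcal Y}|^2$ and
$$\sum_{v\sim v'}\Big(|\theta_v-\theta_{v'}|^2+|\dot y_{v'}-\dot y_v-i\theta_v(y_{v'}-y_v)|^2\Big)\le C|\dot{\mathcal Y}|^2.\tag{12}$$
Summing along paths of length $T$ gives (12) for the grid of crossings as well.

By Assumption 1, the positions of the crossings are the images of the integer points of a square under a $KT$-bi-Lipschitz map. Let $\Omega$ be the image of the square, and transport its bilinear hat functions $\chi_h$ to $\Omega$. Put
$$u(z)=\sum_h\chi_h(z)\big(\dot y_h+i\theta_h(z-y_h)\big).$$
On the image of a unit square with corner $h$, the quantity $|\nabla u-\theta_hJ|^2$ is at most $C$ times the terms of (12) belonging to that square. These images have areas bounded above and below. Lemma 1 therefore gives $\sum_h|\theta_h-\theta_*|^2\le C|\dot{\mathcal Y}|^2$.

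Subtract the rotation $\theta_*$, which leaves $\dot{\mathcal Y}$ unchanged. The first bound in (11) follows. By (12), $\dot y$ now has Dirichlet energy at most $C|\dot{\mathcal Y}|^2$ on the crossing grid. Effective resistances in a square grid of side at most $2M$ are $O(\log M)$ [14]. This gives the second bound.

**Step 5: the gain.** Let $F$ be a real component of the tree estimate of $\bar XX'$, with $X,X'$ as in (6). Its linear error has a pendant part and a mesh part.

Since $|X|,|X'|\le C$, the coefficients of the pendant errors are at most $C/M$. There are at most four pendants, so this part has norm at most $Cs/M$.

Write the mesh part as $\lambda_0^T\xi$, where $\xi=\mathcal Y-\mathbb E\mathcal Y$. To evaluate $\lambda_0$ on $\mathcal T$, vary $(y,w)$ while freezing the pendant entries. By (5), this differentiates $\bar XX'$ with $\delta_a$ varying as a constant multiple of $1/\bar w_{h(a)}$, except that the terms $|\delta_a|^2$ stay fixed. Thus (11) gives
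$$|\lambda_0^T\dot{\mathcal Y}|\le CM^{-1}\sqrt{\log M}\,|\dot{\mathcal Y}|\qquad(\dot{\mathcal Y}\in\mathcal T).$$
The orthogonal projection $\lambda$ of $\lambda_0$ onto $\mathcal T$ therefore has norm at most $CM^{-1}\sqrt{\log M}$. The records are independent and have bounded dimension, so $\|\lambda^T\xi\|\le C|\lambda|s$.

By (10), the equation $A^T\gamma=\lambda_0-\lambda$ has a solution. Take the one of least norm. Since $A$ has constant rank, $\gamma$ is a continuous function of the true fine entries. These lie in a compact set independent of $k$, and there are only finitely many mesh and terminal patterns up to translation.

For any $\tau>0$, uniform continuity gives a finite table with dyadic values that returns $\gamma$ within $\tau$ whenever the fine pilot and pendant entries are close enough to their means. This defines $\hat\gamma$. Chebyshev's inequality gives $\|\hat\gamma-\gamma\|\le\tau+C_{M,\tau}s$.

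The vector $\hat\gamma$ is bounded and independent of $\xi$. By Step 2, the error of each new fine entry is at most
$$\Big(\frac{C\sqrt{\log M}}M+C_M\tau+C_{M,\tau}g_k\Big)s_k+\frac{s_{k+1}}4.\tag{13}$$
The last term covers finite-precision arithmetic.

**Step 6: the headings.** Consider a tree chain that starts at a terminal heading $r_a$, leaves its pendant, and ends at a fine item $x$. The expansion in Step 2 shows that it equals
$$\bar r_ax\cdot\frac{Y(r_a,w_{h(a)})}{\bar r_aw_{h(a)}}$$
up to error $C_Ms_k$. A chain ending at another terminal heading has a second, independent ratio of this kind. An entry $Y(r_a,\delta_a)$ enters with coefficient at most $1/M$.

For a new pendant from $a$, the baseline of its hub does not involve $a$. We may consequently take
$$\alpha_{k+1}=\alpha_k+C_Ms_k,\qquad g_{k+1}=C\alpha_k+g_k/2+C_Ms_k.$$
Since $\sum_k s_k\le2s_0$, both sequences stay below $C_M\varepsilon_0$.

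Choose $M$, then $\tau$, then $\varepsilon_0$, so that each term in the bracket of (13) is at most $M^{-\beta}/4$ and $\alpha_k,g_k\le1$. Finally choose $n_0$. The induction closes. ∎

### B. Proof of Theorem 2

From now on, constants depend on $K$ and $\eta$. Appendix B establishes the message length and the one-pass implementation. It remains to prove (9).

Put $\Phi=\sigma^2(1+D_a/W_a^{3-\eta})$. The left side of (9) is always bounded, so assume $\Phi\le1$.

Follow the sources from robot $a$. The path takes steps (A) up to some level $k$, then $n\le D_a/\ell_k$ steps (B), and then steps (C) to the leader. The stopping rule for (A) gives
$$W_a-1\le(L+3)\sum_{j=1}^k\ell_j+(L+2)M\ell_k.$$
Hence $W_a\le C\ell_k$ and $ns_k^2\le C\Phi$. Also $\ell_k\le D_a$.

In a step using level-$j$ records, $\varphi$ and $\zeta/\ell_j$ are locally analytic functions of boundedly many fine entries. Evaluate these functions when the entries lie in a fixed small neighborhood of the compact set of possible true values, and return zero otherwise. The results are bounded and have error at most $Cs_j$.

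In a step (B), the angle error is a linear function of the record's errors plus a term bounded by a constant times their square. Including rounding, its mean is $O(s_k^2)$ and its variance is $O(s_k^2)$. These steps use independent records. Every heading along the path therefore has error at most
$$C\sum_js_j+C\sqrt n\,s_k+Cns_k^2\le C\sqrt\Phi .$$

By (8), a step using level-$j$ records adds position error at most $C\ell_j\sqrt\Phi$. The sum of these $\ell_j$ along the path is at most $CD_a$. Rounding the normalized positions in steps (A) adds at most $CD_a\sum_js_j$. This proves (9). ∎

### C. Proof of Theorem 3

We use the two-point method [15]. For the stated density $g$,
$$\int\big(\sqrt{g(t-d)}-\sqrt{g(t)}\big)^2dt\le d^2\int\big((\sqrt g)'\big)^2=\frac{\pi^2d^2}{4\sigma^2}.$$
Squared Hellinger distance is subadditive over independent readings. Suppose that the vectors of true ranges of two swarms differ by at most $\sigma/\pi$ in Euclidean norm. Their data laws then have total variation distance at most $1/2$. For any target, the worst-case mean-square error is at least a constant times the squared difference of its two values.

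The first swarm has $z_b=b_1+ib_2$ and $r_b=1$ for all $b$. We compare it with two others.

*Rotation.* Rotate all follower positions and headings about the leader by $\phi$. Only ranges to the leader change, each by $O(\phi)$. Taking $\phi$ to be a small multiple of $\sigma$ gives a lower bound of order $\sigma^2$ for both terms.

*Bending.* By symmetry assume $a_1\le a_2$. For $0<\theta\le1/4$, put $R=a_2/\theta$. On $[0,a]$, define
$$f(t)=(R+t_1)e^{it_2/R}-R,\qquad r_b=e^{ib_2/R}.$$
The map $f-\mathrm{id}$ is $2\theta$-Lipschitz there. Extend it by composing with the projection onto $[0,a]$. The resulting $f$ is 2-bi-Lipschitz.

Inside $[0,a]$, horizontal neighbors keep their relative poses. Those of vertical neighbors change by $O(W_a/R)$. The squared changes of all ranges thus sum to $O(n_0\theta^2W_a^3/D_a)$. We may therefore take $\theta^2$ to be a small multiple of $\min\{1,\sigma^2D_a/W_a^3\}$.

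The heading of $a$ turns by $\theta$. The real part of its position changes by $(R+a_1)(1-\cos\theta)\ge a_2\theta/3$. Together with the rotation bound, this proves part 1.

For part 2, use the rotation with $\phi$ uniform on the circle. If $D_a\ge2$, the robot's own readings and randomness are independent of $\phi$. Given these, its output takes at most $2^{2b}$ values. The mean-square distance from a uniform point of the circle to any $2^{2b}$ points is at least a constant times $2^{-4b}$. ∎

## Appendix B: Technical Details

### A. Finite-Precision Arithmetic

A *word* has $B=\lceil C\log_2(1/\sigma)\rceil$ bits. A *gate* is a possibly randomized function with boundedly many input and output words. An *$m$-bit float* is a number $\pm j2^e$, with integers $e$ and $0\le j<2^m$.

**Lemma 2.** Sums and products of $m$-bit floats $x,y$ can be returned as unbiased $m$-bit floats. The errors are at most $C2^{-m/2}(|x|+|y|)$ and $C2^{-m/2}|xy|$, respectively. The number of gates is polynomial in the number of input words.

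*Proof.* Assume $|x|\ge|y|$ and put $q=2^{-m}$. The product has $O(m)$ significant bits, and so does the sum when $|y|\ge q|x|$. Compute the result exactly and round it randomly to an adjacent float, preserving its mean. This needs $O(m)$ random bits.

For a sum with $|y|<q|x|$, return $x$, $2x$ or $y/q$ with probabilities $1-2q$, $q$ and $q$. The mean is $x+y$, and the error is at most $C\sqrt q\,|x|$. Schoolbook arithmetic in base $2^B$ gives the gate count. ∎

At level $k$, use $m=C(k+1)B$. Raw entries are bounded, and are rounded without bias to a fixed-point grid.

Evaluate each new entry as a sum of monomials, with fresh randomness in every operation and no reuse of intermediate results. Given the inputs, the two operands of every operation are independent, so the result is unbiased. By induction over the operations, its conditional error is at most $C_M2^{-m/2}$ times the sum of the absolute values of the monomials. That sum has norm at most $C_M$, by independence of the input records and boundedness of $p_v$ and $\hat\gamma$. This gives the last term of (13).

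Each level uses formulas of bounded size, so exponents are always at most $C^{k+1}B$ in absolute value. Every level-$k$ record thus fits in $O(k+1)$ words, with no overflow.

Reciprocals, arguments and the other analytic functions need not be unbiased. On a fixed compact set, they can be evaluated to $O(k+1)$ words with polynomially many gates in $k+1$. Look up Taylor coefficients from the leading input words, and sum the terms up to degree $O(k+1)$.

In (8), store angles as fractions of a turn, and compute angle increments to accuracy $s_k^2$. Positions are stored in two ways.

- In cases (B) and (C), store $\hat z_v/\ell_k$ in modular fixed-point form, with increments of accuracy $s_k^2$. If $\Phi\le1$, its magnitude along the source path is at most $C(n+1)\le Cs_k^{-2}$. Thus $O(k+1)$ words avoid wraparound whenever the proof requires it.
- In case (A), store $\hat z_v/(1+D_{a_v})$ to accuracy $s_k$, with both coordinates clipped to $[-K,K]$. Clipping cannot increase the error. The rescaling constants depend only on labels.

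Every level-$k$ record or pose is therefore computed by a circuit of at most $C(k+1)^C$ gates.

### B. Schedule and Communication Bandwidth

The level-$k$ *cell* $v$ is $\ell_kv+\{0,\dots,\ell_k-1\}^2$. Assign the circuits as follows.

- Raw records, including level-0 links, are computed by the child of their edge.
- Any other level-$k$ record with corner $U$ is computed in cell $U+L\mathbf 1$.
- A level-0 pose is computed by its own robot.
- For $k\ge1$, the pose of hub $0$ is computed in cell $L\mathbf 1$. The pose of any other hub $v$ is computed in cell $v+(L+1)\mathbf 1$.

Each cell has boundedly many circuits. Wires between circuits join levels differing by at most one, and have length $O(\ell_k)$.

With one exception, every point of the cell producing an input is at most every point of the cell using it. For records, this follows from $(T+1)M+L+1\le LM$. For the source $u$ in (A), it follows from $M(u+(L+2)\mathbf 1)\le v$. The links used in (A) and (B) have endpoints at most $v$, and the pendants in (A) have corners at most $Mu+(M/2)\mathbf 1$. The records used in (C) have corners at most $M\mathbf 1$ at the lower level.

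The exception is two consecutive steps (B), which occupy adjacent cells. Give all such steps of one level the same circuit. It first computes $\hat\varphi$ and $\hat\zeta$, then adds $\hat\varphi$ to the stored angle, then computes $e^{i\hat\theta_v}\hat\zeta$ and adds it to the stored position. Each addition proceeds from the least significant word. A stored word is then needed only by the gate that updates it. The wires between these two cells thus join *corresponding* gates.

It remains to place the gates on robots. A level-0 cell is one robot, which performs all of that cell's gates. For $k\ge1$, use the diagonal points of the cell whose coordinates are divisible by $2^k$ but not by $2^{k+1}$. There are $\ell_k/2^{k+1}\ge2^k$ such points. Place each circuit along them in topological order, with boundedly many gates per point. Place identical circuits identically.

Every wire now ends at a point at least as large as its start. Route it to the right along the row of its start, then upward along the column of its end.

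A row contains gates of at most one positive level $k$, with boundedly many in each level-$k$ cell. Their wires have length $O(\ell_k)$, so boundedly many use any given horizontal edge. The same holds for columns. Wires attached to level-0 gates have bounded length and add a bounded load.

Each edge therefore carries $O(1)$ words. A robot receives its incoming words, performs its gates, and broadcasts the words for its two outgoing edges. No gate inside the swarm depends on one outside it. This is a one-pass protocol with messages of $O(\log(1/\sigma))$ bits. ∎
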